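# Quantum Heavy-tailed Bandits with a Common Shock

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Guan, Aggarwal and Wang used a quadratic speedup in mean estimation to obtain regret $\tilde O(T^{\frac{1-v}{1+v}})$ for quantum bandits with bounded $(1+v)$-th moments. Their reward oracle also outputs the sample point behind the reward, which their algorithms treat as garbage. We determine what this register is worth when the arms share a sample space and each reward is a common shock plus a lattice-valued effect with bounded $p$-th moment. For every $v$, $p$ and lattice spacing, we find the query complexity of comparing two arms up to constants, and the minimax multi-armed regret up to a factor $\log T$. For $v<1$, the register lowers the regret exponent exactly when $p>\frac32(1+v)$. With bounded integer effects the regret becomes $O(K\log T)$, whereas classical learners need $T^{\frac2{3+v}}$ and quantum learners that use only the marginal laws need $T^{\frac{1-v}{3+v}}$. The underlying speedup is more than quadratic. The lower bound rests on a Lindeberg principle for state-preparation oracles.

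## 1 Introduction

With $K$ arms and rewards of bounded $(1+v)$-th moment, the classical minimax regret over $T$ rounds grows as $T^{1/(1+v)}$ [Bubeck et al., 2013]. Wu et al. [2023] lowered the exponent to $\frac{1-v}{1+v}$ with quantum reward oracles. Wu, Tan and Wang [2026] proved that this exponent is optimal over the whole moment class.

In many applications, however, the heavy tail belongs to the scenario rather than to the action. A market move affects all portfolios, and an unusually active customer is active under every version of a website. The rewards are then heavy-tailed, while the differences between arms are much lighter. A classical learner cannot cancel the common term, because it sees each scenario under only one action.

The oracle of Wu et al. [2023] prepares $\sum_\omega\sqrt{P(\omega)}|\omega\rangle|y_a(\omega)\rangle$. Suppose that two arms $a,b$ share $(\Omega,P)$, and shift the reward register of $b$ by $k$. The overlap of the two states is then $\Pr[y_a-y_b=k]$, which the marginal laws do not determine. This raises a question:

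*How far can interference between arms reduce heavy-tailed regret?*

We answer it with matching bounds (see Table 1).

- We give an estimator of $\mu_a-\mu_b$ that handles moderate rewards arm by arm and cancels large shocks by interference. For bounded integer effects it uses $O(1/\epsilon)$ calls, while classical learners need $\epsilon^{-(3+v)/(1+v)}$ samples.
- We prove that the estimator is optimal for all moment orders and lattice spacings. The bound allows inverse calls and unlimited quantum memory.
- We determine the minimax regret of multi-armed bandits (MAB) up to $\log T$ under three kinds of feedback. It has a phase transition at $p=\frac32(1+v)$.
- We obtain the same optimal exponents of $T$ for stochastic linear bandits (SLB).

All proofs are in the Appendix.

| Feedback | $p=1+v$ | $\frac32(1+v)\le p<\infty$ | $p=\infty$ |
|---|---|---|---|
| Classical | $\frac1{1+v}$ [Bubeck et al., 2013] | $\frac{2p-1-v}{(3+v)p-2(1+v)}$ | $\frac2{3+v}$ |
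| Marginal oracle | $\frac{1-v}{1+v}$ [Wu et al., 2023; Wu, Tan and Wang, 2026] | $\frac{(1-v)p}{(3+v)p-2(1+v)}$ | $\frac{1-v}{3+v}$ |
| Shared oracle | $\frac{1-v}{1+v}$ | $\frac{3(1-v)}{4p-1-3v}$ | $0$ |

**Table 1:** Exponent of $T$ in the minimax regret for integer effects. Entries without a citation are new. For $1+v\le p\le\frac32(1+v)$, the classical and marginal formulas of the middle column still hold, and the shared exponent equals the marginal one.

## 2 Related Work

**Quantum Mean Estimation.** Heinrich [2002] and Blanchet et al. [2024] give nearly matching bounds for a single heavy-tailed variable. Kothari and O'Donnell [2023] give the optimal finite-variance estimator, which is our subroutine.

**Quantum Bandits.** Wan et al. [2022] obtained logarithmic regret for bounded rewards, and Liu et al. [2026a; 2026b] proved lower bounds in that setting. The best heavy-tailed bounds are those of Wu, Tan and Wang [2026]: $\tilde\Theta(K^{\frac{2v}{1+v}}T^{\frac{1-v}{1+v}})$ for MAB and $\tilde O(d^{\frac12+\frac{2v}{1+v}}T^{\frac{1-v}{1+v}})$ for SLB. Both heavy-tailed papers estimate one arm at a time. We borrow the stopped hybrid argument and the design-based elimination scheme from Wu, Tan and Wang.

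**Coupled Outcomes.** Common random numbers cancel shared noise when the experimenter can choose the scenario [Glasserman and Yao, 1992]. Our learners cannot choose it. Athey et al. [2023] study classical experiments with thick-tailed outcomes and small effects.

The closest idea is due to Gilligan-Lee et al. [2025]. In a related oracle model, they show that coherent queries identify the joint law of two counterfactual outcomes, and that independent queries need not identify the joint law of three. The first identity in Lemma 1 is their interference effect, written for reward oracles. Their results concern identifiability. The optimal rates, the heavy-tailed separation and the lower bounds are the contribution of this paper.

## 3 Preliminaries

### 3.1 Quantum Computation

A call to a unitary $\mathcal O$ applies $\mathcal O$ or $\mathcal O^\dagger$, possibly controlled by a qubit. Only calls are counted. The following result includes the usual amplification by medians.

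**Theorem 1** [Kothari and O'Donnell, 2023]. *Let $V$ be a known real function of the outcome of measuring some registers of $U|0\rangle$. For $n\ge1$ and $\delta\le1/3$, an algorithm making $O(n\log(1/\delta))$ calls to $U$ estimates $\mathbb EV$ within $\sqrt{\operatorname{Var}V}/n$ with probability at least $1-\delta$.*

### 3.2 Bandits with a Common Shock

Write $\alpha=1+v$. The usual range is $1<\alpha\le2$, but our proofs cover $0<\alpha\le2$. Fix $p\in(1,\infty]$ with $p\ge\alpha$, and a spacing $h\in(0,1]$. An instance is a finite probability space $(\Omega,P)$ with rewards

$$y_a=G+D_a,\qquad \mathbb E|y_a|^\alpha\le1,\qquad \|D_a\|_{L^p(P)}\le1,\qquad D_a(\omega)\in h\mathbb Z. \tag{1}$$

We call $G$ the shock and $D_a$ the effect of arm $a$. No independence is assumed. For $p=\alpha$ and rewards in $h\mathbb Z$, taking $G=0$ shows that (1) is just the moment assumption of Wu et al. [2023] with $u=1$.

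Put $\mu_a=\mathbb Ey_a$ and $\Delta_a=\max_b\mu_b-\mu_a\le2$. In each round the learner classically chooses an arm $a_t$ and makes one call to it. The regret is $\mathcal R_T=\mathbb E\sum_{t\le T}\Delta_{a_t}$, so a controlled call is charged in full. The learner may keep quantum memory between rounds. It knows $\alpha,p,h,T$, the set $\Omega$, and the finite alphabet $\mathcal Y$ of the reward register.

**Reward Oracles.** We compare three kinds of feedback.

- *Shared* ($\mathsf S$): $\mathcal O_a|0\rangle=|\psi_a\rangle=\sum_\omega\sqrt{P(\omega)}|\omega\rangle|y_a(\omega)\rangle$. This is the reward oracle of Wu et al. [2023], with one sample space for all arms.
- *Marginal* ($\mathsf M$): $\mathcal O_a|0\rangle=\sum_y\sqrt{\Pr[y_a=y]}\,|\phi_{a,y}\rangle|y\rangle$ for arbitrary unit vectors $\phi_{a,y}$. This is all that their estimator uses.
- *Classical* ($\mathsf C$): a call returns $(\omega,y_a(\omega))$ for a fresh $\omega\sim P$.

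Worst cases range over $\Omega$, $\mathcal Y$, all instances (1), and all unitaries with the stated action on $|0\rangle$. Implicit constants depend only on $\alpha$ and $p$.

## 4 Quantum Estimator for Differences of Heavy-tailed Means

Our starting point is a measurement whose mean is any prescribed function of the pair $(y_a,y_b)$.

**Lemma 1.** *Let $W:\mathcal Y^2\to\mathbb R$. Under feedback $\mathsf S$, a circuit with one call to each of $\mathcal O_a$ and $\mathcal O_b$ generates a random variable $V$ with*

$$\mathbb EV=\mathbb EW(y_a,y_b),\qquad \mathbb EV^2=\tfrac12\,\mathbb E\sum_{x\in\mathcal Y}\big(W(x,y_b)^2+W(y_a,x)^2\big).$$

For $0<\epsilon\le1$ define

$$B_\epsilon=\epsilon^{-\frac1{p-1}},\qquad \bar Z_\epsilon=(B_\epsilon/\epsilon)^{1/\alpha},\qquad Z_\epsilon=\min\Big\{\bar Z_\epsilon,\ \sqrt{B_\epsilon^3/h}\Big\},$$

with $B_\epsilon=1$ if $p=\infty$. Since $p\ge\alpha$ and $h\le1$, we have $1\le B_\epsilon\le Z_\epsilon\le\bar Z_\epsilon$.

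At accuracy $\epsilon$, differences above $B_\epsilon$ can be ignored. So can scenarios with rewards above $\bar Z_\epsilon$. Measuring a difference of size up to $B$ through Lemma 1 involves about $B/h$ entries of size $B$. It therefore has noise $\sqrt{B^3/h}$, however large the shock is. Algorithm 1 uses this measurement only on rewards that exceed its noise level.

> **Algorithm 1: Paired Difference Estimator, $\mathsf{PDE}(a,b,\epsilon,\delta)$**
>
> 1. Set $\eta=\epsilon/6$, $B=B_\eta$ and $Z=Z_\eta$. Let $c(y)$ be $y$ clipped to $[-3Z,3Z]$, and let $r(y)=y-c(y)$.
> 2. Compute estimates $\hat c_a,\hat c_b$ of $\mathbb Ec(y_a),\mathbb Ec(y_b)$.
> 3. If $Z=\bar Z_\eta$, set $\hat r=0$. Otherwise let $\hat r$ estimate $\mathbb EV$, where $V$ comes from Lemma 1 with
> $$W(x,y)=(r(x)-r(y))\,\mathbf 1\{x-y\in h\mathbb Z,\ |x-y|\le2B\}.$$
> 4. Return $\hat c_a-\hat c_b+\hat r$.
>
> Each estimate uses Theorem 1 with accuracy $\eta$ and failure probability $\delta/3$.

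Under feedback $\mathsf M$ or $\mathsf C$ we always take $Z=\bar Z_\eta$. Under $\mathsf C$ we also replace Theorem 1 by the median of means. The resulting costs are

$$n_{\mathsf S}(\epsilon)=\frac{Z_\epsilon^{1-\alpha/2}}\epsilon,\qquad n_{\mathsf M}(\epsilon)=\frac{\bar Z_\epsilon^{1-\alpha/2}}\epsilon,\qquad n_{\mathsf C}(\epsilon)=n_{\mathsf M}(\epsilon)^2 .$$

Each $n_{\mathsf X}$ is continuous, $n_{\mathsf X}(1)=1$, and $\epsilon\,n_{\mathsf X}(\epsilon)$ is nonincreasing in $\epsilon$. Scaling $\epsilon$ by a constant changes $n_{\mathsf X}$ by at most a constant factor, uniformly in $h$.

**Theorem 2 (Upper bound).** *For $\mathsf X\in\{\mathsf S,\mathsf M,\mathsf C\}$, $\epsilon\le1$ and $\delta\le1/3$, Algorithm 1 makes $O(n_{\mathsf X}(\epsilon)\log(1/\delta))$ calls. With probability at least $1-\delta$, it returns $\mu_a-\mu_b$ within $\epsilon$.*

**Theorem 3 (Lower bound).** *For each $\mathsf X$ and each $\epsilon\le1/900$, an algorithm that estimates $\mu_a-\mu_b$ within $\epsilon$ with probability $2/3$ on all instances (1) needs $\Omega(n_{\mathsf X}(\epsilon))$ calls. For $\mathsf S$ and $\mathsf C$, this holds even if $P$ is known and uniform.*

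For $\mathsf S$, the hard instances have oracles that are too far apart for a direct hybrid argument. We assign rewards to sample points at random and show that the learner's behaviour depends, in the limit, only on the first two moments of the indicator vectors of the rewards. We then construct real vectors with the same moments whose oracles are much closer together.

**Remark 1.** For $p=\infty$ and $h=1$, we have $n_{\mathsf S}=1/\epsilon$ and $n_{\mathsf C}=n_{\mathsf S}^{\,1+2/\alpha}$. The speedup is more than quadratic for all $v<1$, and it approaches cubic as $v\to0$. Its degree is unbounded as $\alpha\to0$.

Part of the advantage needs no inverse calls. Using the median of means throughout Algorithm 1 costs $O(n_{\mathsf S}^2\log(1/\delta))$ forward calls, in circuits of at most two calls each.

## 5 Quantum Multi-armed Bandits with a Common Shock

We apply successive elimination [Even-Dar et al., 2006] to differences. All active arms are compared with one anchor. The anchor is random, so in expectation its calls cost no more than those of an average active arm.

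> **Algorithm 2: Paired Elimination**
>
> Set $\mathcal A_1=[K]$. For $\ell=1,2,\dots$, until $T$ calls have been made:
>
> 1. Set $\epsilon_\ell=2^{-\ell}$ and draw $b$ uniformly from $\mathcal A_\ell$.
> 2. Compute $\hat d_a=\mathsf{PDE}(a,b,\epsilon_\ell,T^{-2})$ for each $a\in\mathcal A_\ell$.
> 3. Set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\hat d_a\ge\max_{a'}\hat d_{a'}-2\epsilon_\ell\}$.

Let $\epsilon_{\mathsf X}:[1,\infty)\to(0,1]$ be the inverse function of $n_{\mathsf X}$.

**Theorem 4 (Minimax regret).** *For each $\mathsf X\in\{\mathsf S,\mathsf M,\mathsf C\}$ and $T\ge K\ge2$, the minimax regret $\mathcal R_T^*$ over instances (1) satisfies*

$$\Omega\big(T\epsilon_{\mathsf X}(T/K)\big)\le\mathcal R_T^*\le O\big(T\epsilon_{\mathsf X}(T/K)\log T\big).$$

*Algorithm 2 attains the upper bound. In particular, for $h=1$ and shared oracles,*

$$\mathcal R_T^*=\tilde\Theta\big(K^{1/\gamma}T^{1-1/\gamma}\big),\qquad \gamma=1+\frac{1-v}{2(p-1)}\min\Big\{\frac32,\ \frac p{1+v}\Big\}.$$

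**Remark 2.** At $p=1+v$, the exponent of Wu et al. [2023] remains optimal even with a shared, known, uniform sample space. For $v<1$, every larger $p$ improves it. When $p>\frac32(1+v)$, Algorithm 2 is polynomially better than every algorithm whose behaviour depends only on the marginal laws, because such algorithms obey the bound for $\mathsf M$. This includes Heavy-QUCB with any choice of truncation levels.

**Remark 3.** For bounded effects and general $h$,

$$T\epsilon_{\mathsf S}(T/K)=\min\Big\{Kh^{-\frac{1-v}4},\ K^{\frac{2+2v}{3+v}}T^{\frac{1-v}{3+v}}\Big\}.$$

For $v>0$, a finer lattice thus costs less than the fourth root of $1/h$. Some limit on resolution is necessary, since the shared rate becomes the marginal rate as $h\to0$.

## 6 Quantum Stochastic Linear Bandits with a Common Shock

Now let the arms form a compact set $\mathcal A\subset\mathbb R^d$. Assume (1), and assume that $\mu_a=a^\top\theta^*$ for an unknown $\theta^*\in\mathbb R^d$. Let $c_0$ be the absolute constant of Lemma 4.

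> **Algorithm 3: Paired Linear Elimination**
>
> Set $\mathcal A_1=\mathcal A$. For $\ell=1,2,\dots$, until $T$ calls have been made:
>
> 1. Set $\epsilon_\ell=2^{-\ell}$ and $\eta_\ell=\epsilon_\ell/(2c_0\sqrt d)$. Pick $b\in\mathcal A_\ell$, and apply Lemma 4 to $\mathcal A_\ell-b$ to obtain points $a_i-b$.
> 2. Compute $\hat d_i=\mathsf{PDE}(a_i,b,\eta_\ell,T^{-2})$ for each $i$.
> 3. Choose $\hat\theta$ with $|(a_i-b)^\top\hat\theta-\hat d_i|\le\eta_\ell$ for all $i$, or $\hat\theta=0$ if there is none.
> 4. Let $\mathcal A_{\ell+1}$ consist of the arms within $2\epsilon_\ell$ of maximizing $a^\top\hat\theta$ over $\mathcal A_\ell$.

**Theorem 5 (Regret bound).** *For $T\ge d\ge2$, Algorithm 3 has regret $O(\sqrt d\,T\epsilon_{\mathsf X}(T/d)\log^2T)$. On some action set, every learner has worst-case regret $\Omega(T\epsilon_{\mathsf X}(T/d))$.*

**Remark 4.** For $h=1$ and shared oracles, the upper bound is $\tilde O(d^{1/2+1/\gamma}T^{1-1/\gamma})$. At $p=1+v$ this is the bound of Wu, Tan and Wang [2026]. At $p=\infty$ it is $O(d^{3/2}\log^2T)$ for every $v$.

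## 7 Conclusions

The sample-point register allows a quantum learner to cancel a heavy-tailed shock that a classical learner must average away. We have determined when this lowers the regret exponent and by how much. A factor $\log T$ remains between our bounds for MAB, and a factor $\sqrt d\log^2T$ for SLB. Our lower bounds use large sample spaces and black-box oracles, so they do not cover learners that can evaluate a reward at a chosen $\omega$.

## Appendix A. Useful Lemmas

**Lemma 2 (Hybrid bound** [Bennett et al., 1997]**).** *Suppose that an algorithm makes at most $m$ calls to a unitary $\mathcal O$. Replacing $\mathcal O$ by $\mathcal O'$, with all other operations fixed, changes its output law by at most $m\|\mathcal O-\mathcal O'\|$ in total variation.*

In the lower bounds, sample points are labelled $1,\dots,N$. The blank state $|0\rangle$ has label $0$, so it is orthogonal to every $|\omega\rangle|y\rangle$. For any $\psi\perp|0\rangle$, not necessarily normalized, define the unitary

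$$\mathcal O[\psi]=\exp\Big(\tfrac\pi2\big(|\psi\rangle\langle0|-|0\rangle\langle\psi|\big)\Big).$$

If $\|\psi\|=1$, then $\mathcal O[\psi]|0\rangle=\psi$. The exponent is anti-Hermitian, real-linear in $\psi$, and of norm $\frac\pi2\|\psi\|$. Hence

$$\|\mathcal O[\psi]-\mathcal O[\psi']\|\le\tfrac\pi2\|\psi-\psi'\|. \tag{2}$$

An array $x=(x_1,\dots,x_N)$ with rows $x_\omega=(x_{\omega,a})_{a\le K}\in(\mathbb R^{\mathcal Y})^K$ defines the oracles

$$\mathcal O_a(x)=\mathcal O\Big[N^{-1/2}\sum_\omega|\omega\rangle\otimes x_{\omega,a}\Big].$$

When each $x_{\omega,a}$ is the indicator vector of $y_a(\omega)$, these are shared oracles for the uniform distribution on $[N]$.

**Lemma 3 (Only two moments matter).** *Let $\Phi(x)$ be the expected output of a learner that makes at most $T$ calls to the oracles $\mathcal O_a(x)$ and outputs a number in $[0,1]$. Let $\xi,\zeta$ be random elements of $(\mathbb R^{\mathcal Y})^K$ with equal first and second moments, and with $\|\xi_a\|,\|\zeta_a\|\le\Lambda$ for all $a$. For independent copies of each,*

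$$|\mathbb E\Phi(\xi_1,\dots,\xi_N)-\mathbb E\Phi(\zeta_1,\dots,\zeta_N)|\le\frac{(\pi T\Lambda)^3}{3\sqrt N}.$$

**Proof.** We use Lindeberg's replacement method; see Chatterjee [2006]. Purify the learner, keeping its measurement outcomes and arm choices in ancillas. Each call becomes a direct sum of identities and operators $\mathcal O_a(x)^{\pm1}$. Thus $\Phi(x)$ is a matrix element, between unit vectors, of a product of $2T$ such factors and fixed contractions.

Fix all rows but one, and let $f(u)$ be the value of $\Phi$ when that row equals $u$. Suppose $\max_a\|u_a\|\le\Lambda$. Along $s\mapsto su$, each of the $2T$ factors has the form $e^{A+sA'}$, where $A,A'$ are anti-Hermitian and $\|A'\|\le\pi\Lambda/(2\sqrt N)$. By Duhamel's formula, its $k$-th derivative has norm at most $\|A'\|^k$. The product rule gives

$$\Big|\frac{d^3}{ds^3}f(su)\Big|\le\Big(\frac{\pi T\Lambda}{\sqrt N}\Big)^3.$$

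The quadratic Taylor polynomial of $f$ at $0$ has the same expectation under $\xi$ and $\zeta$. Replacing one row therefore changes $\mathbb E\Phi$ by at most $\frac26(\pi T\Lambda)^3N^{-3/2}$. Sum over the $N$ rows. ∎

**Lemma 4 (Small designs).** *There is an absolute $c_0\ge1$ with the following property. Every nonempty compact $X\subset\mathbb R^d$ contains at most $c_0d$ points such that each $x\in X$ is a linear combination of them with coefficients of $\ell_1$-norm at most $c_0\sqrt d$.*

**Proof.** Work in the span of $X$, of dimension $k\ge1$; the case $X=\{0\}$ is trivial. By Kiefer and Wolfowitz [1960], some finitely supported distribution on $X$ has a second-moment matrix $\Sigma$ with $x^\top\Sigma^{-1}x\le k$ on $X$, with equality on its support.

By Batson et al. [2012], there are $O(k)$ support points $x_i$ and weights $w_i\ge0$ such that $\Sigma'=\sum_iw_ix_ix_i^\top$ satisfies $\Sigma\preceq\Sigma'\preceq9\Sigma$. Taking the trace of $\Sigma^{-1}\Sigma'$ gives $\sum_iw_i\le9$. Now $x=\sum_iw_i(x_i^\top\Sigma'^{-1}x)x_i$, and Cauchy–Schwarz bounds the $\ell_1$-norm of the coefficients by $3\sqrt k$. ∎

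## Appendix B. Omitted Proofs of Section 4

**Proof of Lemma 1.** Two controlled calls prepare $\Psi=(|0\rangle|\psi_a\rangle+|1\rangle|\psi_b\rangle)/\sqrt2$. Regard $W$ as a matrix acting on the reward register, and set

$$H=|0\rangle\langle1|\otimes I\otimes W+|1\rangle\langle0|\otimes I\otimes W^\top .$$

This is a known Hermitian operator. Let $V$ be the eigenvalue obtained by rotating to its eigenbasis and measuring. Since the states $|\omega\rangle$ are orthonormal,

$$\mathbb EV=\langle\psi_a|I\otimes W|\psi_b\rangle=\sum_\omega P(\omega)W(y_a(\omega),y_b(\omega)).$$

Likewise $\mathbb EV^2=\|H\Psi\|^2=\frac12\|(I\otimes W)\psi_b\|^2+\frac12\|(I\otimes W^\top)\psi_a\|^2$, which is the second formula. ∎

**Proof of Theorem 2.** We have $\mathbb Ec(y_a)^2\le(3Z)^{2-\alpha}$, and similarly for $b$. Put $D=y_a-y_b$, so that $\|D\|_p\le2$ and $D\in h\mathbb Z$. The function $r$ is 1-Lipschitz and vanishes on $[-3Z,3Z]$.

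Suppose first that $Z=\bar Z_\eta$. Hölder's and Markov's inequalities give

$$|\mathbb E[r(y_a)-r(y_b)]|\le2\Pr[\max(|y_a|,|y_b|)>Z]^{1-1/p}\le4(\eta/B)^{1-1/p}=4\eta.$$

The total error is at most $6\eta$.

Otherwise $Z^2=B^3/h$. The mean of $V$ differs from $\mathbb E[r(y_a)-r(y_b)]$ by at most $\mathbb E|D|\mathbf 1\{|D|>2B\}$. This is zero for $p=\infty$, and at most $2^p(2B)^{1-p}=2\eta$ for finite $p$. The total error is at most $5\eta$.

Each row and column of $W$ has at most $4B/h$ nonzero entries, each of size at most $2B$. The row and column indexed by $y$ vanish if $|y|\le Z$, because $Z+2B\le3Z$. By Lemma 1 and Markov's inequality,

$$\mathbb EV^2\le16B^3h^{-1}Z^{-\alpha}=16Z^{2-\alpha}.$$

So every variable we estimate has standard deviation $O(Z^{1-\alpha/2})$. Theorem 1, or the median of means under $\mathsf C$, gives the stated number of calls. ∎

### The hard reward laws

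Fix $\epsilon\in(0,1]$, let $B=B_\epsilon$, and take any $Z\in[B,\bar Z_\epsilon]$. Set

$$L=\lfloor B/h\rfloor,\qquad \lambda=\frac{Lh}Z,\qquad w=\frac{Z^{-\alpha}}{18},\qquad \tau=\frac{\epsilon Z^\alpha}{2B}.$$

Then $B/2\le Lh\le B$, $\lambda\le B/Z\le1$ and $\tau\le\frac12$. Moreover,

$$w\tau=\frac\epsilon{36B},\qquad w\tau^2\frac{B^2}{Z^2}=\frac{\epsilon^2Z^{\alpha-2}}{72}. \tag{3}$$

For a large integer $R$, let $\nu(i)\propto e^{-h|i|/Z}$ be a distribution on $\mathcal I=\{-R,\dots,R\}$. For $i,j\in\mathcal I$ define the symmetric Metropolis weights

$$F(i,j)=\frac\tau L\min\{\nu(i),\nu(j)\}\,\mathbf 1\{1\le|i-j|\le L\}.$$

We use three Markov kernels on $\mathcal I$. The kernel $\kappa^0$ never moves. The kernel $\kappa^+$ moves from $i$ to $j>i$ with probability $F(i,j)/\nu(i)$, and otherwise stays at $i$. The kernel $\kappa^-$ does the same for $j<i$. Let $\tau_i^\pm\le\tau$ be the probability that $\kappa^\pm$ leaves $i$.

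Rewards are generated as follows. With probability $1-w$, set $z=\bot$ and let $G$ and all rewards be zero. With probability $w$, draw $z\sim\nu$, set $G=hz$, and draw the values $y_a/h\sim\kappa_a(z,\cdot)$ independently.

In the law $Q_1$, arm 1 uses $\kappa^0$ and all other arms use $\kappa^-$. For $b\ge2$, the law $Q_b$ is obtained from $Q_1$ by giving arm $b$ the kernel $\kappa^+$. Write $P^\pm$ for the reward law of an arm that uses $\kappa^\pm$, and $e_i$ for the indicator vector of the reward $hi$.

**Lemma 5.** *For all sufficiently large $R$, the following hold.*

*(a) Under each $Q_b$, we have $\mathbb E|y_a|^\alpha\le\frac12$ and $|D_a|\le B$, and $\mathbb E|D_a|^p\le\frac12$ if $p<\infty$. The mean of arm $b$ exceeds every other mean by at least $\epsilon/432$.*

*(b) $\sum_y\big(\sqrt{P^+(y)}-\sqrt{P^-(y)}\big)^2\le\epsilon^2Z^{\alpha-2}$.*

*(c) Suppose that $Z^2\le B^3/h$. There are bounded random vectors $\zeta^1,\dots,\zeta^K$ on one probability space such that $\zeta^b$ has the same first two moments as $(e_{y_a/h})_{a\le K}$ under $Q_b$. For $b\ge2$ they satisfy*

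$$\zeta^b_a=\zeta^1_a\quad(a\ne b),\qquad \mathbb E\|\zeta_b^b-\zeta_b^1\|^2\le\epsilon^2Z^{\alpha-2}.$$

**Proof.** Call $i$ *interior* if $|i|\le R-L$. Put $\beta=\nu\{i:|i|>R-2L\}$, which tends to zero as $R\to\infty$. For $i,j\in\mathcal I$ with $1\le|i-j|\le L$,

$$e^{-\lambda}\le\frac{\nu(j)}{\nu(i)}\le e^\lambda,\qquad e^{-\lambda}\frac\tau L\le\frac{F(i,j)}{\nu(i)}\le\frac\tau L. \tag{4}$$

In particular, $\tau(1-\lambda)\le\tau_i^\pm\le\tau$ whenever $i\pm L\in\mathcal I$, with matching signs.

*(a)* The untruncated two-sided geometric law has second moment $1/(2\sinh^2(h/2Z))\le2(Z/h)^2$, and truncation decreases it. Given $z\ne\bot$, we therefore have $\|y_a\|_2\le\sqrt2Z+B\le3Z$. Hence $\mathbb E|y_a|^\alpha\le w(3Z)^\alpha\le\frac12$.

Also $|D_a|\le Lh\le B$, and for finite $p$ we have $\mathbb E|D_a|^p\le w\tau B^p=1/36$.

Since $F$ is symmetric, the kernels $\kappa^0,\kappa^\pm$ give means $0,\pm\Delta$, where

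$$\Delta=wh\sum_{i<j}F(i,j)(j-i)\ge(1-\beta)\frac{w\tau Lh}{2e}\ge\frac{w\tau Lh}6\ge\frac\epsilon{432}.$$

*(b)* Under $\kappa^+$, the mass entering $i$ is $\sum_{j<i}F(j,i)=\nu(i)\tau_i^-$, and the mass leaving is $\nu(i)\tau_i^+$. These roles are reversed under $\kappa^-$. Thus $(\nu\kappa^\pm)(i)=\nu(i)(1\pm s_i)$, where $s_i=\tau_i^--\tau_i^+$. For interior $i$ we have $|s_i|\le\tau\lambda$.

Now $(\sqrt{1+s}-\sqrt{1-s})^2\le2s^2$, and adding the common mass $1-w$ at zero can only decrease the sum in (b). That sum is therefore at most $2w\tau^2\lambda^2+2\beta$. Apply (3).

*(c)* Put $\kappa_a(\bot,\cdot)=e_0$ and

$$J_a(i,j)=\sum_{k\in\mathcal I}\nu(k)\kappa_a(k,i)\kappa_a(k,j).$$

Take independent uniform signs $\sigma_{aij}$, independent of $z$, and define

$$\zeta_a=\kappa_a(z,\cdot)+\sum_{i<j}\sigma_{aij}\sqrt{wJ_a(i,j)}\,(e_i-e_j).$$

The means agree with those of the indicator vectors. The cross moments of distinct arms agree by conditional independence. The second moments of a single arm agree because every probability vector $q$ satisfies

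$$\operatorname{diag}(q)=qq^\top+\sum_{i<j}q_iq_j(e_i-e_j)(e_i-e_j)^\top .$$

Use the same $z$ and the same signs for all the laws $Q_b$. Then only component $b$ differs between $\zeta^1$ and $\zeta^b$, and

$$\mathbb E\|\zeta^b_b-\zeta^1_b\|^2=w\sum_i\nu(i)\|\kappa^+(i,\cdot)-\kappa^-(i,\cdot)\|^2+2w\sum_{i<j}\Big(\sqrt{J^+(i,j)}-\sqrt{J^-(i,j)}\Big)^2. \tag{5}$$

Non-interior indices $i$ contribute at most $2\beta$ to the first term. They contribute at most $4\beta$ to the second, because $\sum_jJ^\pm(i,j)=(\nu\kappa^\pm)(i)$ and moves have length at most $L$.

Let $i$ be interior. By (4),

$$\|\kappa^+(i,\cdot)-\kappa^-(i,\cdot)\|^2\le2\tau^2/L+\tau^2\lambda^2.$$

Both $J^\pm(i,j)$ vanish for $j>i+L$. For $i<j\le i+L$,

$$J^+(i,j)=F(i,j)(1-\tau_i^+)+\sum_{k=j-L}^{i-1}\nu(k)\kappa^+(k,i)\kappa^+(k,j),$$

$$J^-(i,j)=F(i,j)(1-\tau_j^-)+\sum_{k=j+1}^{i+L}\nu(k)\kappa^-(k,i)\kappa^-(k,j).$$

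The leading term $F(i,j)$ is the same in both lines, which is the reason for using symmetric weights. We have $|\tau_i^+-\tau_j^-|\le\tau\lambda$. Each sum has $L-(j-i)$ terms, and by (4) every term lies between $e^{-3\lambda}$ and $e^\lambda$ times $\nu(i)\tau^2/L^2$. Since $e^\lambda-e^{-3\lambda}\le5\lambda$ and $\tau\le\frac12$,

$$|J^+(i,j)-J^-(i,j)|\le\frac{6\lambda\tau^2\nu(i)}L,\qquad J^\pm(i,j)\ge\frac{\tau\nu(i)}{6L}.$$

It follows that

$$\Big(\sqrt{J^+(i,j)}-\sqrt{J^-(i,j)}\Big)^2\le\frac{54\lambda^2\tau^3\nu(i)}L.$$

Summing over $i$ and the $L$ values of $j$, we see that (5) is at most $w\tau^2(2/L+55\lambda^2)+6\beta$.

The hypothesis $Z^2\le B^3/h$ gives $2/L\le4h/B\le4B^2/Z^2$. By (3), the bound is at most $\frac{59}{72}\epsilon^2Z^{\alpha-2}+6\beta$. This proves (c) for large $R$. ∎

### From reward laws to oracles

**Lemma 6.** *Fix $\mathsf X$, $\epsilon\in(0,1]$, $K$, $T$ and $\rho>0$. There are random instances $I_1,\dots,I_K$ and auxiliary random environments $E_1,\dots,E_K$, all on the same registers, with the following properties.*

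1. *With probability at least $1-\rho$, the instance $I_b$ satisfies (1) and its arm $b$ leads all other arms by more than $\epsilon/900$.*
2. *For a learner making at most $T$ calls, the expectation of a $[0,1]$-valued output differs by at most $\rho$ between $I_b$ and $E_b$.*
3. *Let $b\ge2$. If a learner makes at most $n_{\mathsf X}(\epsilon)/16$ calls to arm $b$, its output laws in $E_1$ and $E_b$ are within $1/4$ in total variation.*

**Proof.** *Shared feedback.* Take $Z=Z_\epsilon$. For $I_b$, give each point of the uniform space $[N]$ an independent shock and reward vector drawn from $Q_b$. Use the oracles $\mathcal O_a(x)$ of the resulting indicator array. For $E_b$, let the rows of $x$ be independent copies of $\zeta^b$.

For large $N$, property 1 follows from Lemma 5(a) and the law of large numbers, and property 2 follows from Lemma 3. The required $N$ does not depend on the learner.

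Couple the arrays of $E_1$ and $E_b$ row by row, as in Lemma 5(c). Only the oracle of arm $b$ changes. By (2) and Jensen's inequality, the expected norm of the change is at most $\frac\pi2\epsilon Z^{\alpha/2-1}=\pi/(2n_{\mathsf S}(\epsilon))$. Apply Lemma 2 conditionally on the arrays and average. The total variation distance is at most $\pi/32$.

*Marginal feedback.* Take $Z=\bar Z_\epsilon$. Let $I_b=E_b$ have the law $Q_b$ and the oracles $\mathcal O\big[\sum_y\sqrt{\Pr[y_a=y]}\,|1\rangle|y\rangle\big]$. Lemma 5(a) gives property 1, and property 2 is trivial. Property 3 follows from Lemma 5(b), inequality (2) and Lemma 2.

*Classical feedback.* Take $Z=\bar Z_\epsilon$ and draw $I_b$ on $[N]$ as in the shared case. In $E_b$, a call returns a uniform label and an independent reward from the arm's marginal law under $Q_b$. The two processes can be coupled until a label repeats, which has probability at most $T^2/N$. This gives properties 1 and 2 for large $N$.

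Squared Hellinger distance is subadditive over products. By Lemma 5(b), the laws of $m$ samples from $P^+$ and from $P^-$ are therefore within $\sqrt m/n_{\mathsf M}(\epsilon)$ in total variation. This is at most $1/4$ for $m\le n_{\mathsf C}(\epsilon)/16$. ∎

**Proof of Theorem 3.** Apply Lemma 6 with $K=2$, accuracy parameter $900\epsilon$, $\rho=1/100$, and $T$ equal to the algorithm's budget. By properties 1 and 2, the sign of the estimate identifies $b$ in $E_b$ with probability at least $2/3-2\rho$. The two output laws are thus at distance at least $1/3-4\rho>1/4$. By property 3, the budget exceeds $n_{\mathsf X}(900\epsilon)/16=\Omega(n_{\mathsf X}(\epsilon))$. ∎

## Appendix C. Omitted Proofs of Section 5

**Proof of Theorem 4.** Write $n=n_{\mathsf X}$ and $\epsilon=\epsilon_{\mathsf X}(T/K)$. Then $T\epsilon=K\epsilon\,n(\epsilon)\ge K$.

*Upper bound.* At most $T$ comparisons are started, and each fails with probability at most $T^{-2}$. Runs containing a failure contribute at most $2$ to the regret.

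If all phases before $\ell$ are accurate, then an optimal arm is active and every $a\in\mathcal A_\ell$ has $\Delta_a\le8\epsilon_\ell$. This event is determined before the anchor of phase $\ell$ is drawn, and we count the regret of phase $\ell$ only on it. Phases with $\epsilon_\ell\le\epsilon$ contribute at most $8T\epsilon$ in total.

For $\epsilon_\ell>\epsilon$, Theorem 2 and the monotonicity of $x\,n(x)$ show that one comparison makes at most

$$m_\ell=C\,\frac{\epsilon\,n(\epsilon)}{\epsilon_\ell}\log T$$

calls. Averaging over the anchor $b$, the phase costs at most

$$m_\ell\,\mathbb E_b\sum_{a\in\mathcal A_\ell}(\Delta_a+\Delta_b)=2m_\ell\sum_{a\in\mathcal A_\ell}\Delta_a.$$

For each arm, $\sum_{\ell:\,8\epsilon_\ell\ge\Delta_a}\Delta_a/\epsilon_\ell\le16$. These phases therefore contribute $O(K\epsilon\,n(\epsilon)\log T)=O(T\epsilon\log T)$.

*Lower bound.* Apply Lemma 6 with $\rho=1/256$. Let $T_b$ be the number of calls to arm $b$, and set $m=n(\epsilon)/16=T/(16K)$. The event $\{T_b>m\}$ is decided by a copy of the learner that stops just before call number $\lfloor m\rfloor+1$ to arm $b$. By property 3, for $b\ge2$,

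$$\Pr_{E_b}[T_b>m]\le\Pr_{E_1}[T_b>m]+\tfrac14.$$

If $\Pr_{E_1}[T_b>m]\ge\frac12$ for all $b\ge2$, then

$$\mathbb E_{E_1}[T-T_1]\ge(K-1)m/2\ge T/64.$$

Otherwise some $b\ge2$ has $\Pr_{E_b}[T_b\le m]\ge\frac14$, and then

$$\mathbb E_{E_b}[T-T_b]\ge(T-m)/4\ge T/64.$$

In both cases, $\mathbb E_{E_b}[1-T_b/T]\ge1/64$ for some $b$. By properties 1 and 2, some realization of $I_b$ satisfies (1), has all other arms worse than $b$ by at least $\epsilon/900$, and has

$$\mathbb E[1-T_b/T]\ge\tfrac1{64}-2\rho=\tfrac1{128}.$$

The regret on this instance is $\Omega(T\epsilon)$.

Finally, for $h=1$ the definitions give $n_{\mathsf S}(\epsilon)=\epsilon^{-\gamma}$, which yields the stated rate. ∎

## Appendix D. Omitted Proofs of Section 6

**Proof of Theorem 5.** Failures again contribute at most $2$. Each $\mathcal A_\ell$ is compact, being the intersection of $\mathcal A$ with closed half-spaces.

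If the estimates in phase $\ell$ are accurate, then $\theta^*$ is feasible in step 3. Hence $|(a_i-b)^\top(\hat\theta-\theta^*)|\le2\eta_\ell$ for all $i$. Lemma 4 gives

$$|(a-b)^\top(\hat\theta-\theta^*)|\le2c_0\sqrt d\,\eta_\ell=\epsilon_\ell\qquad(a\in\mathcal A_\ell).$$

By induction, an optimal arm stays active and all gaps in phase $\ell$ are at most $8\epsilon_\ell$.

Let $\epsilon=\epsilon_{\mathsf X}(T/d)$, so that $\epsilon\ge d/T$. Phases with $\eta_\ell\le\epsilon$ contribute $O(\sqrt d\,T\epsilon)$ in total. There are at most $\log_2T$ other phases, and each contributes

$$O\big(\epsilon_\ell\,d\,n_{\mathsf X}(\eta_\ell)\log T\big)=O\big(d^{3/2}\epsilon\,n_{\mathsf X}(\epsilon)\log T\big)=O(\sqrt d\,T\epsilon\log T).$$

For the lower bound, let $\mathcal A$ be the standard basis of $\mathbb R^d$ and apply Theorem 4 with $K=d$. ∎
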